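# Copy, Shrink and Prune: A Short Proof of the Convex Formulation of Spiking Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a spiking neural network (SNN) is a discontinuous, non-convex problem. Udupi et al. (2026) showed that, for parallel networks with weight decay, it nevertheless has zero duality gap and the value of a finite Lasso over spike patterns. We give a short, self-contained proof. The Lasso formula follows from two explicit conversions between networks and coefficient vectors. It needs no duality, holds for every loss, and for scalar outputs uses $n$ subnetworks on $n$ samples, which is optimal. One subgradient then closes the duality gap, both for SNNs and for arbitrary recurrent threshold networks. The proof also identifies exactly when the Lasso formula is valid. Its stated extension to dense recurrence fails on a two-sample example, and we replace it with a group Lasso. Finally, we bound the cost of sampling patterns without matrix concentration.

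## 1 Introduction

A leaky integrate-and-fire (LIF) neuron accumulates input in a decaying potential and reports only whether that potential has reached a threshold (Gerstner and Kistler, 2002). The output of a network of such neurons is piecewise constant in its hidden weights. Gradients therefore say little about the best achievable training objective.

Udupi et al. (2026) characterize this value for parallel networks with weight decay. They first remove the hidden weights from the penalty. They then derive a semi-infinite dual and a bidual over measures, and connect these to training through Slater's condition and Carathéodory's theorem. Finally, they build a dictionary of spike patterns by recursion over layers and time, and dualize again to reach a Lasso with coefficient $\beta/\sqrt m$. Here $\beta$ is the weight-decay parameter and $m$ is the last hidden width.

We obtain the Lasso directly. By Cauchy–Schwarz, a readout $W\in\mathbb R^m$ has norm at least $\|W\|_1/\sqrt m$, so no network beats the Lasso. Conversely, LIF neurons in one layer do not communicate. A neuron that produces a pattern can be *copied* across its layer, and equal readout weights make the inequality tight. It remains to *shrink* the hidden weights and *prune* linearly dependent subnetworks.

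The paper contributes the following.

- **A short proof.** Appendix A contains the whole proof of the convex characterization (Theorems 3 and 4). It uses no unrolled graph, hyperplane arrangement, count of membrane states or constraint qualification. Its one input from convex analysis is that a real-valued convex function has a subgradient, and the Lasso formula does not use even this.
- **A stronger statement.** The Lasso formula holds for non-convex losses. The sufficient number of subnetworks drops from $nd_{\rm out}+1$ to $nd_{\rm out}$, which is sharp for scalar outputs (Proposition 6).
- **A correction.** Copying is necessary for the Lasso formula (Proposition 5). It can fail under dense recurrence, so Theorem 3.3 of Udupi et al. is false as stated (§4). Their zero-gap theorem is unaffected, and Theorem 3 gives a finite convex program valid for every recurrence.
- **Sampling.** A scalar recursion gives their approximation factor with a width that grows like $\eta^{-1}\log(1/\eta)$ in the accuracy parameter $\eta$, in place of $\eta^{-2}$ (Theorem 7).

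## 2 Related Works

### 2.1 Training Spiking Networks

Surrogate-gradient methods smooth the spike when differentiating (Neftci et al., 2019). Reservoir methods freeze the dynamics and fit a readout (Maass et al., 2002). Neither determines the optimum over all weights. That problem, the model below and the theorem we reprove come from Udupi et al. (2026). We also take from them the idea of rescaling a membrane together with its reset. Equal readout weights appear in their reconstruction algorithm, and identical last-layer neurons are implicit in their evaluation of the dual constraint. We apply these observations to the network itself and use none of their results.

### 2.2 Convex Reformulations

The duality approach was developed by Pilanci and Ergen (2020) and extended to deep parallel networks by Wang et al. (2023). Ergen et al. (2023) obtain a Lasso for feedforward threshold networks whose subnetworks end in one neuron. Shrinking hidden weights and balancing amplitudes are used there.

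The argument closest in spirit to ours is the duality-free proof of Mishkin et al. (2022) for two-layer ReLU networks, which merges neurons that share a pattern. We merge in the same way. Neither of these last two settings has recurrence or the factor $\sqrt m$, which is where copying enters.

Our pruning step is the classical proof of Carathéodory's theorem for cones. Such sparsity bounds for learning problems appear in Rosset et al. (2007) and, with the bound equal to the dimension, in Haeffele and Vidal (2015). Reading a dual solution from a perturbed optimal value is also classical (Rockafellar, 1970).

For sampled patterns, Udupi et al. use the matrix Chernoff inequality (Tropp, 2015), and Becchetti et al. (2026) study rank and smallest eigenvalues. Our recursion is a thresholded form of randomized Kaczmarz (Strohmer and Vershynin, 2009). It is related to matching pursuit (Mallat and Zhang, 1993) and to the golfing scheme (Gross, 2011).

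## 3 A Direct Analysis of Spiking Network Training

We first simplify the penalty and bound the number of subnetworks (§3.1). We then state the convex characterization for general recurrence (§3.2) and for SNNs (§3.3), and finish with sampling (§3.4).

### 3.1 The Model and Two Reductions

Fix inputs $X^1,\dots,X^T\in\mathbb R^{n\times d}$, labels $Y$ and $\beta>0$. Write $\mathcal L(Z)=\mathcal L(Z,Y)\in\mathbb R$ for the loss of a prediction $Z\in\mathbb R^{n\times d_{\rm out}}$, and put $N=nd_{\rm out}$. Matrix norms $\|\cdot\|_p$ are entrywise, with $p\ge1$ and conjugate exponent $p^*$. Let $\sigma(x)=\mathbb I\{x\ge0\}$.

A subnetwork has hidden layers $l=1,\dots,L-1$, the last of width $m$. It evolves by

$$
U_l^t=S_{l-1}^tA_{l-1}F_l+U_l^{t-1}B_l+S_l^{t-1}R_l,\qquad S_l^t=\sigma(U_l^t),
\tag{1}
$$

with $S_0^t=X^t$ and zero initial states. The $F_l$ are input weights, $A_0=I$, and $A_1,\dots,A_{L-2}$ are diagonal matrices of trainable amplitudes. There are two cases.

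- In a **recurrent threshold network**, $B_l=0$ and $R_l$ is a trainable matrix.
- In an **LIF-SNN**, $B_l$ is the diagonal matrix of leaks, with entries in $[0,1)$. The leaks are unpenalized, and are either trained or fixed at one value per layer. The matrix $-R_l$ is the diagonal matrix of reset thresholds. As in Udupi et al., the thresholds can be rescaled together with the input term.

For hidden parameters $\theta$, let $\phi(\theta)=S_{L-1}^T$. The set $\mathcal F$ of all these *feature matrices* is finite, because it lies in $\{0,1\}^{n\times m}$. The hidden penalty $h(\theta)$ is the sum, over hidden neurons, of the squared $\ell_p$ norm of the neuron's trained entries in $A_l$, $F_l$ and $R_l$.

A network consists of $K$ subnetworks with readouts $W_k\in\mathbb R^{m\times d_{\rm out}}$ and readout amplitudes $s_k\in\mathbb R$. The training problem and the reduced problem are

$$
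P_K=\inf_{\theta_k,s_k,W_k}\ \mathcal L\Big(\sum_{k=1}^K s_k\phi(\theta_k)W_k\Big)+\frac\beta2\sum_{k=1}^K\big(h(\theta_k)+s_k^2+\|W_k\|_p^2\big),
$$

$$
Q_K=\inf_{\Phi_k\in\mathcal F,\ W_k}\ \mathcal L\Big(\sum_{k=1}^K\Phi_kW_k\Big)+\beta\sum_{k=1}^K\|W_k\|_p .
$$

Ordinary weight decay is the case $p=2$.

**Lemma 1 (Shrinking).** *For every loss and every $K$, $P_K=Q_K$. If $\mathcal L$ is lower semicontinuous and bounded below, then $Q_K$ is attained.*

**Lemma 2 (Pruning).** *Given finitely many pairs $(\Phi_k,W_k)$, there are numbers $t_k\ge0$, at most $N$ of them non-zero, such that*

$$
\sum_kt_k\Phi_kW_k=\sum_k\Phi_kW_k,\qquad \sum_kt_k\|W_k\|_p\le\sum_k\|W_k\|_p .
\tag{2}
$$

Appendices A.1 and A.2 prove these lemmas. By the second, a network with any finite number of subnetworks gives an upper bound on $Q_K$ as soon as $K\ge N$.

### 3.2 Zero Duality Gap for Every Recurrence

Let $\mathcal L^*(\lambda)=\sup_Z\{\langle\lambda,Z\rangle-\mathcal L(Z)\}$ and $\mathcal A=\{\Phi W:\Phi\in\mathcal F,\ \|W\|_p\le1\}$. The dual and bidual of Udupi et al. are

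$$
\Lambda=\sup\big\{-\mathcal L^*(-\lambda):\ \|\Phi^\top\lambda\|_{p^*}\le\beta\ \text{ for all }\Phi\in\mathcal F\big\},
$$

$$
P_\infty=\inf_\nu\ \mathcal L\Big(\int_{\mathcal A}a\,d\nu(a)\Big)+\beta\|\nu\|_{\rm TV},
$$

where $\nu$ ranges over finite signed Borel measures on the compact set $\mathcal A$. Giving each feature matrix its own subnetwork yields a finite convex program, the group Lasso

$$
G=\inf_{(V_\Phi)}\ \mathcal L\Big(\sum_{\Phi\in\mathcal F}\Phi V_\Phi\Big)+\beta\sum_{\Phi\in\mathcal F}\|V_\Phi\|_p .
$$

**Theorem 3 (Zero duality gap).** *For recurrent threshold networks and LIF-SNNs with a convex loss, and for every $K\ge N$,*

$$
P_K=Q_K=G=P_\infty=\Lambda .
$$

*The supremum defining $\Lambda$ is attained when it is finite.*

Appendix A.3 has the proof. The statement contains Theorem 3.2 of Udupi et al., since $\Lambda$ and $P_\infty$ do not depend on $K$.

### 3.3 Spiking Networks and the Lasso over Patterns

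Now let $p=2$. A *pattern* is a column of a matrix in $\mathcal F$. Let $D=[d_1,\dots,d_M]$ list the distinct patterns, and define

$$
\widetilde P=\inf_{w\in\mathbb R^{M\times d_{\rm out}}}\ \mathcal L(Dw)+\frac{\beta}{\sqrt m}\sum_{i=1}^M\|w_i\|_2 ,
$$

where $w_i$ is row $i$ of $w$. For scalar outputs the sum is $\|w\|_1$, and this is the program of Udupi et al. For vector outputs the Euclidean row norm is forced already when $n=m=1$.

We say that the model has the *copy property* if

$$
d_i\mathbf 1^\top\in\mathcal F\quad\text{for every non-zero pattern }d_i .
\tag{C}
$$

**Theorem 4 (Lasso formulation).** *Every LIF-SNN satisfies (C). So does every recurrent threshold network whose last recurrent matrix is restricted to be diagonal, which includes the case $m=1$. Under (C), for every loss and every $K\ge N$,*

$$
P_K=Q_K=\widetilde P .
$$

*If $\mathcal L$ is lower semicontinuous and bounded below, the Lasso has a minimizer with at most $N$ non-zero rows.*

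The proof, in Appendix A.4, is independent of Theorem 3. The statement contains Theorem 3.5 of Udupi et al. It also gives the reconstruction: copying and pruning turn a Lasso minimizer into a minimizer of $Q_K$, and shrinking turns that into a network within any $\varepsilon>0$ of $P_K$.

For scalar outputs, neither hypothesis can be weakened.

**Proposition 5 (Copying is necessary).** *Suppose (C) fails. Then for every $\beta>0$ there are scalar labels for which the squared loss gives $\widetilde P<Q_K$ for all $K$.*

**Proposition 6 ($n$ subnetworks are necessary).** *For all $n$ and $m$ there is an LIF instance with scalar outputs and a convex loss in which $\widetilde P<Q_K$ for all $K<n$.*

Both are proved in Appendix B. Thus Theorem 4 covers exactly those architectures and inputs for which the Lasso formula holds for all convex losses.

### 3.4 The Cost of Sampling Patterns

Let $y\in\mathbb R^n\setminus\{0\}$. Let $a_1,\dots,a_J$ be i.i.d. random patterns with $\Sigma=\mathbb E[a_1a_1^\top]\succ0$. Define

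$$
p^\star=\min\{\|u\|_1:Du=y\},\qquad p_J^\star=\inf\Big\{\|v\|_1:\sum_jv_ja_j=y\Big\},
$$

and put $\mu=\max_id_i^\top\Sigma^{-1}d_i$, $q=y^\top\Sigma^{-1}y$ and $r=\max_i|d_i^\top\Sigma^{-1}y|$.

**Theorem 7 (Sampled patterns).** *Let $\zeta,\delta\in(0,1)$ and $J\ge\frac\mu\zeta\log\frac{4n}{\zeta^2\delta}$. With probability at least $1-\delta$,*

$$
p^\star\le p_J^\star\le\frac{r}{(1-\zeta)\sqrt q}\,p^\star .
$$

Taking $\zeta=1-\sqrt{1-\eta}\ge\eta/2$ gives the approximation factor in Theorem 3.6 of Udupi et al., who assume $J\ge2\mu\eta^{-2}\log(n/\delta)$. Appendix C proves the theorem and checks that our width is no larger than theirs, for every $\eta\in(0,1)$, once $n/\delta\ge100$.

## 4 Counterexamples

Both examples have one hidden layer, scalar inputs and outputs, and $n=m=T=2$.

**Dense recurrence.** Take a recurrent threshold network with $X^1=(-1,-1)^\top$, $X^2=(1,2)^\top$ and input weights $(f_1,f_2)$. The two samples have the same state at time 1. So neuron $j$ receives the same recurrent input $b_j$ on both, and its pattern is

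$$
\big(\sigma(f_j+b_j),\ \sigma(2f_j+b_j)\big)^\top .
$$

The pattern $e=(0,1)^\top$ is realizable. Take $(f_1,f_2)=(2,-1)$ and recurrent weight $-3$ from neuron 2 to neuron 1.

However, producing $e$ requires $f_j>0$ and $b_j<0$. If both neurons produced it, neither would fire at time 1, and then $b_1=b_2=0$. Hence (C) fails.

For an explicit gap, take $\mathcal L(z)=\frac12\|z-10e\|_2^2$, $\beta=\sqrt5$ and $\lambda=(-1,2)^\top$. We have $\lambda^\top e=2$, and $|\lambda^\top a|\le1$ for every other binary $a$. So $\|\Phi^\top\lambda\|_2\le\sqrt5$ on $\mathcal F$, and $\lambda$ is dual feasible. For every $K$, inequality (3) in Appendix A.3 gives

$$
Q_K\ge10\lambda^\top e-\tfrac12\|\lambda\|_2^2=17.5,\qquad\text{whereas}\qquad\widetilde P\le10\sqrt{5/2}<16 .
$$

This contradicts Theorem 3.3 of Udupi et al. Their Appendix C.5 maximizes over the last-layer neurons one at a time, which lateral connections do not allow.

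**Unequal frozen leaks.** Their Appendix D.1 can be read as allowing different fixed leaks within a layer. The Lasso formula can fail under that reading too. Fix the leaks at $0$ and $\frac12$, and take $X^1=(1,2)^\top$ and $X^2=0$. The second neuron produces $e$ with input weight $2$ and threshold $\frac32$. The first neuron remembers only its earlier spike, which is the same on both samples, so its pattern is constant. Thus (C) fails and Proposition 5 applies. The proof of Theorem 3 covers this model unchanged.

## 5 Conclusion

The Lasso formulation of SNN training is the equality case of Cauchy–Schwarz, reached by copying one neuron across the last hidden layer. When copying is impossible, the duality gap still vanishes, and training has the value of a group Lasso over whole feature matrices. Appendix D records variants and limitations.

# Appendix

## A The Convex Characterization

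### A.1 Proof of Lemma 1

*Intuition.* Spikes depend only on signs, so hidden parameters can be made as cheap as we like.

*Proof.* Since $h\ge0$ and $s^2+\|W\|_p^2\ge2\|sW\|_p$, we have $P_K\ge Q_K$.

Conversely, take pairs $(\phi(\theta_k),W_k)$. Use amplitude $s_k=\|W_k\|_p^{1/2}$ and readout $W_k/s_k$, or set both to zero if $W_k=0$. Together they cost $\beta\|W_k\|_p$.

For $\alpha\in(0,1)$, multiply $F_1$ and every $R_l$ by $\alpha^2$. Multiply the other $F_l$ and all hidden amplitudes by $\alpha$. By induction on $l$ and $t$ in (1), every $U_l^t$ is multiplied by $\alpha^2$ and every $S_l^t$ is unchanged. The hidden penalty is now at most $\alpha^2h(\theta_k)$. Letting $\alpha\to0$ gives $P_K\le Q_K$.

For attainment, there are finitely many tuples $(\Phi_k)$. For each, the reduced objective is lower semicontinuous and coercive in $(W_k)$. ∎

### A.2 Proof of Lemma 2

*Intuition.* Move along a linear dependence, in the direction that does not raise the cost, until a subnetwork vanishes.

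*Proof.* Discard the pairs with $W_k=0$. Among the vectors $t\ge0$ satisfying (2), of which $t=\mathbf 1$ is one, choose one with smallest support.

If the support has more than $N$ elements, some $u\ne0$ supported on it satisfies $\sum_ku_k\Phi_kW_k=0$. Choose its sign so that $\sum_ku_k\|W_k\|_p\ge0$. Then some $u_k$ is positive. With $\tau=\min\{t_k/u_k:u_k>0\}$, the vector $t-\tau u$ is non-negative, satisfies (2) and has smaller support. This is a contradiction. ∎

### A.3 Proof of Theorem 3

*Intuition.* We prove the cycle $\Lambda\le P_\infty\le Q_K\le G\le\Lambda$. For the last step, the dual solution is read from the slope of the optimal value under a shift of the prediction.

*Proof.* Let $\lambda$ be dual feasible. By Hölder's inequality, $|\langle\lambda,a\rangle|\le\beta$ on $\mathcal A$. So for $Z=\int a\,d\nu$,

$$
-\mathcal L^*(-\lambda)\le\mathcal L(Z)+\langle\lambda,Z\rangle\le\mathcal L(Z)+\beta\|\nu\|_{\rm TV}.
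$$

A network gives a measure with the same prediction and cost, by placing mass $\|W_k\|_p$ at $\Phi_kW_k/\|W_k\|_p$ whenever $W_k\neq0$. Hence

$$
\Lambda\le P_\infty\le Q_K\quad\text{for every }K.
\tag{3}
$$

For $K\ge N$, Lemmas 1 and 2 give $P_K=Q_K\le G$. It remains to show $G\le\Lambda$, and we may assume $G>-\infty$. Define

$$
g(E)=\inf_{(V_\Phi)}\ \mathcal L\Big(E+\sum_\Phi\Phi V_\Phi\Big)+\beta\sum_\Phi\|V_\Phi\|_p .
$$

This is a partial infimum of a jointly convex function, so it is convex. It is real-valued, because $g\le\mathcal L$ and $g(E)+g(-E)\ge2g(0)=2G$.

A real-valued convex function on $\mathbb R^N$ has a subgradient at every point (Rockafellar, 1970, Theorem 23.4). So there is $\lambda$ with $g(E)\ge G-\langle\lambda,E\rangle$ for all $E$. Taking $E=Z-\sum_\Phi\Phi V_\Phi$, we get for all $Z$ and $(V_\Phi)$

$$
\big[\mathcal L(Z)+\langle\lambda,Z\rangle\big]+\sum_\Phi\big[\beta\|V_\Phi\|_p-\langle\Phi^\top\lambda,V_\Phi\rangle\big]\ge G .
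$$

Setting every $V_\Phi=0$ and taking the infimum over $Z$ gives $-\mathcal L^*(-\lambda)\ge G$. Each bracket in the sum is non-negative, since otherwise scaling up that $V_\Phi$ would violate the inequality. This says that $\|\Phi^\top\lambda\|_{p^*}\le\beta$. So $\lambda$ is feasible, $\Lambda\ge G$, and $\lambda$ attains $\Lambda$. ∎

### A.4 Proof of Theorem 4

*Intuition.* To pass from a network to the Lasso, add the readout weights of neurons with the same pattern. To return, divide each coefficient equally among $m$ copies of one neuron.

*Proof.* **Copying.** Let $d_i$ be column $j$ of $\phi(\theta)$. When $B_{L-1}$ and $R_{L-1}$ are diagonal, the trajectory of a last-layer neuron depends only on its own parameters and on the layer below. Give every last-layer neuron the parameters of neuron $j$. This is allowed because the leaks are trained or already equal. All $m$ neurons now follow the same trajectory, so (C) holds.

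**From a network to the Lasso.** Given $(\Phi_k,W_k)$, let $W_{kj}$ be row $j$ of $W_k$. Let $w_i$ be the sum of those $W_{kj}$ for which column $j$ of $\Phi_k$ equals $d_i$. Then $Dw=\sum_k\Phi_kW_k$. By the triangle inequality and Cauchy–Schwarz,

$$
\sum_i\|w_i\|_2\le\sum_k\sum_{j=1}^m\|W_{kj}\|_2\le\sqrt m\sum_k\|W_k\|_2 .
\tag{4}
$$

Hence $\widetilde P\le Q_K$ for every $K$.

**From the Lasso to a network.** Given $w$, take for each $d_i\ne0$ a subnetwork with $\Phi_i=d_i\mathbf 1^\top$ and $W_i=\mathbf 1w_i/m$. Then

$$
\Phi_iW_i=d_iw_i,\qquad\|W_i\|_2=\|w_i\|_2/\sqrt m .
$$

This network predicts $Dw$, and its reduced objective is at most the Lasso objective of $w$. Lemma 2 prunes it to at most $N$ subnetworks. Hence $Q_K\le\widetilde P$ for $K\ge N$, and Lemma 1 gives $P_K=Q_K=\widetilde P$.

Finally, if $Q_K$ is attained, the first conversion gives a Lasso minimizer $w$. The second, followed by pruning, gives a minimizer with rows $t_iw_i$, at most $N$ of them non-zero. ∎

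## B Necessity of the Hypotheses

### B.1 Proof of Proposition 5

*Intuition.* Each non-zero pattern is the unique best response to some dual vector, so other patterns cannot replace its missing copies.

*Proof.* Let $e\ne0$ be a pattern with $e\mathbf 1^\top\notin\mathcal F$, and put $x=e-(\mathbf 1-e)/n$. Then $x^\top e\ge1$, and every binary $a\ne e$ satisfies $-1<x^\top a<x^\top e$. Every $\Phi\in\mathcal F$ has a column other than $e$, and some $\Phi$ has a column equal to $e$. So

$$
0<c:=\max_{\Phi\in\mathcal F}\|\Phi^\top x\|_2<\sqrt m\,x^\top e .
$$

Thus $\lambda=\beta x/c$ is dual feasible and $\lambda^\top e>\beta/\sqrt m$. Take $\mathcal L(z)=\frac12\|z-te\|_2^2$ with $t>0$. By (3),

$$
Q_K\ge t\lambda^\top e-\tfrac12\|\lambda\|_2^2 .
$$

Putting coefficient $t$ on $e$ gives $\widetilde P\le t\beta/\sqrt m$, which is smaller for large $t$. ∎

### B.2 Proof of Proposition 6

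*Intuition.* An optimal subnetwork uses only one readout magnitude, and generic labels need $n$ magnitudes.

*Proof.* Take one hidden layer, $T=1$ and $X^1=I_n$, so that every binary vector is a pattern. Let $y_1,\dots,y_n$ be linearly independent over $\mathbb Q$, and let $\mathcal L(z)=2\beta\|z-y\|_1$. Every Lasso minimizer has $Dw=y$. Otherwise, adding $y-Dw$ to the coefficients of the standard basis patterns would lower the objective.

Suppose $Q_K=\widetilde P$, and take a minimizer of $Q_K$. The vector $w$ built from it in Appendix A.4 minimizes the Lasso, and (4) holds with equality. So the network predicts $y$, and all entries of $W_k$ have one absolute value $c_k$. Each $y_i$ is then an integer combination of $c_1,\dots,c_K$, which forces $K\ge n$. ∎

## C Proof of Theorem 7

*Intuition.* Scan the samples once, and use a sample only if it shortens the residual enough to pay for its coefficient.

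*Proof.* Merging repeated patterns gives $p^\star\le p_J^\star$. If $Du=y$, then $q=u^\top D^\top\Sigma^{-1}y\le r\|u\|_1$, so $q\le rp^\star$. It therefore suffices to show $p_J^\star\le\sqrt q/(1-\zeta)$ with probability at least $1-\delta$.

Write $\|\cdot\|$ for the Euclidean or Frobenius norm, and put $\rho=\sqrt{1-\zeta}$. Let $b_j=\Sigma^{-1/2}a_j$ and $H=[b_1,\dots,b_J]$. Then $\mathbb E[b_jb_j^\top]=I$ and $\|b_j\|^2\le\mu$.

**One pass.** Starting from a fixed unit vector $z_0$, define

$$
c_j=b_j^\top z_{j-1},\qquad v_j=\frac{\operatorname{sign}(c_j)}{\mu}\big(|c_j|-\rho\|z_{j-1}\|\big)_+,\qquad z_j=z_{j-1}-v_jb_j .
$$

Expanding the square gives

$$
\|z_j\|^2\le\|z_{j-1}\|^2-|v_j|\big(|c_j|+\rho\|z_{j-1}\|\big).
\tag{5}
$$

The subtracted term is at least $2\rho|v_j|\,\|z_{j-1}\|$. Hence $\|z_j\|\le\|z_{j-1}\|-\rho|v_j|$, and telescoping gives $\|v\|_1\le1/\rho$.

The same term is at least $(c_j^2-\rho^2\|z_{j-1}\|^2)/\mu$, and $\mathbb E[c_j^2\mid z_{j-1}]=\|z_{j-1}\|^2$. Hence

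$$
\mathbb E\|z_J\|^2\le e^{-\zeta J/\mu}=:\varepsilon^2 .
$$

**Removing the residual.** Run the pass on $z=\Sigma^{-1/2}y/\sqrt q$ and, with the same samples, on each standard basis vector. This gives

$$
z=Hv+e,\qquad I=HV+E .
$$

Here $v$ and every column of $V$ have $\ell_1$ norm at most $1/\rho$, while $\mathbb E\|e\|^2\le\varepsilon^2$ and $\mathbb E\|E\|^2\le n\varepsilon^2$. Put

$$
\Xi=\|E\|+\frac{\rho\sqrt n}{1-\rho}\|e\| .
$$

The inequalities of Markov and Minkowski, with $1-\rho\ge\zeta/2$, give

$$
\Pr(\Xi\ge1)\le\mathbb E\,\Xi^2\le\frac{n\varepsilon^2}{(1-\rho)^2}\le\delta .
$$

If $\Xi<1$, then $x=(I-E)^{-1}e$ exists and $\|x\|_1\le\sqrt n\|e\|/(1-\|E\|)\le(1-\rho)/\rho$. Thus $z=H(v+Vx)$, with

$$
\|v+Vx\|_1\le(1+\|x\|_1)/\rho\le\rho^{-2}.
$$

Multiplying the representation of $z$ by $\sqrt q\,\Sigma^{1/2}$ gives $p_J^\star\le\sqrt q/(1-\zeta)$. ∎

**Comparison of widths.** Let $\eta=\zeta(2-\zeta)$ and $n/\delta\ge100$, so that $\ell=\log(n/\delta)\ge4.5$. Multiply both widths by $\zeta/(\mu\ell)$. Since $\log t\le t/\mathrm e$, ours becomes

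$$
1+\frac2\ell\log\frac2\zeta\le1+\frac1{3\zeta}.
$$

That of Udupi et al. becomes

$$
\frac{1}{2\zeta}\Big(1-\frac\zeta2\Big)^{-2}\ge\frac1{2\zeta}+\frac12+\frac{3\zeta}8 .
$$

The difference is at least $\frac1{6\zeta}+\frac{3\zeta}8-\frac12$, which is non-negative by the AM–GM inequality.

## D Variants and Limitations

**Other conventions.** If an amplitude also multiplies the recurrent term of its layer, scale that $R_l$ by $\alpha$ in Appendix A.1. A trained initial membrane is scaled by $\alpha^2$ and copied with its neuron.

Udupi et al. define the readout penalty as $(|s|^p+\|W\|_p^p)^{2/p}$ but compute with $s^2+\|W\|_p^2$, as we do. The two agree at $p=2$. For other $p$, the same proof applies to the first form, with $2^{2/p-1}\beta$ in place of $\beta$ in $Q_K$.

**Supervision at every timestep.** Let $\phi(\theta)$ stack $S_{L-1}^1,\dots,S_{L-1}^T$. Shrinking and copying preserve whole trajectories, so Theorems 3 and 4 hold with $N=nTd_{\rm out}$.

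**Limitations.** As in Udupi et al., the equality $P_K=Q_K$ requires thresholds that can be rescaled, and the convex programs can have exponentially many variables. Theorem 7 concerns one fixed label vector. When $n/\delta<100$ its width can exceed theirs, so it does not replace their sampling bound in that range.
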